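\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title[Quasi-stationary community detection via the power method]{The Error Rate of Quasi-Stationary Community Detection via the Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\Rv}{\mathcal{R}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sph}{\mathcal{S}}
\DeclareMathOperator{\sgn}{Sgn}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

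\begin{abstract}
Fraiman and Nisenzon classify the nodes of a partially labeled stochastic block model using the quasi-stationary distributions of random walks absorbed at the revealed nodes. Their main theorem states that, for edge probabilities $a\log n/n$ and $b\log n/n$ with $a+b>4$, the expected error rate is at most $n^{-(1+o(1))(\sqrt a-\sqrt b)^2/2}+o(n^{-1})$. We give a short proof that uses neither a leave-one-out construction nor an eigenvector perturbation theorem. We run the power method from the mean-field eigenvector. After the first two steps, each step moves every entry by $O(1/\log n)$, and only $O(\log n/\log\log n)$ steps are needed. The argument also gives an error bound whenever $a+b>2$.
\end{abstract}

\maketitle

\section{Introduction}

In community detection one observes a network and tries to recover a hidden partition of its nodes. The standard test case is the stochastic block model (SBM) of Holland, Laskey, and Leinhardt~\cite{HLL}. In its balanced form, $n$ nodes are split into two halves, and two nodes are joined with probability $p$ if they lie in the same half and $q$ otherwise. We work in the connected regime $p=a\log n/n$, $q=b\log n/n$, and assume that a fixed fraction of the labels is revealed.

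Fraiman and Nisenzon~\cite{FN} proposed to use these labels through quasi-stationary distributions (QSDs). A random walk is absorbed at the revealed nodes of one community. Conditioned on surviving for a long time, it is distributed according to the principal left eigenvector of a submatrix of the transition matrix~\cite{DS}. Each community gives one such eigenvector, and their difference, corrected by a vote of the revealed neighbors, is used as a classifier.

The difficulty in analyzing this classifier is that the eigenvectors must be controlled at individual nodes, although the degrees do not concentrate uniformly. In this paper we obtain that control from neighborhoods of radius two and the nonnegativity of the transition matrix.

\subsection{Related results}\label{sec:related}

Abb\'e, Bandeira, and Hall~\cite{ABH} and Mossel, Neeman, and Sly~\cite{MNS} located the threshold for exact recovery at $(\sqrt a-\sqrt b)^2=2$. Zhang and Zhou~\cite{ZZ} identified $(\sqrt a-\sqrt b)^2/2$ as the exponent of the minimax error rate.

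Abb\'e, Fan, Wang, and Zhong~\cite{AFWZ} proved that the second eigenvector of the adjacency matrix attains this exponent. They showed that it is entrywise close to one step of the power method applied to its mean-field counterpart, and then applied a Chernoff bound. Their proof of the approximation combines leave-one-out eigenvectors, the Davis--Kahan theorem, and a row concentration inequality. Deng, Ling, and Strohmer~\cite{DLS} carried this method over to graph Laplacians by means of a generalized Davis--Kahan theorem, and Fraiman and Nisenzon~\cite{FN} adapted it to absorbed walks. We know of no other proof of the theorem in~\cite{FN}. Leave-one-out comparisons remain in use in recent sharp analyses of spectral methods, such as that of Zhou~\cite{Zhou}.

For denser graphs there is an older and more elementary method. Mitra~\cite{Mitra} bounded the entries of the principal eigenvector of $G(n,p)$, for $np\ge\log^6n$, by following the power method for about $\log n/\log(np)$ steps and controlling each step by the concentration of the degrees. Lugosi, Mendelson, and Zhivotovskiy~\cite{LMZ} used his argument for $np\ge C\log^3n$. Each step costs a relative error of order $\sqrt{\log n/(np)}$, which is a constant in our regime. At logarithmic degree, Cooper and Frieze~\cite{CF} used breadth-first exploration to find the stationary distribution of a random digraph entrywise.

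\subsection{Our contributions}

We reprove the main theorem of~\cite{FN} (Theorem 4 there), together with their bound for the uncorrected QSD classifier (Theorem 2 there). The form of the entrywise approximation and the final Chernoff bound are those of~\cite{AFWZ,FN}, and the plan of following the power method is Mitra's. Our contribution is the observation that makes this plan work at logarithmic degree.

Let $P_i$ be the transition submatrix and $(\lambda,h)$ its mean-field eigenpair. The residual $\xi=P_ih-\lambda h$ need not be uniformly small. However, two steps of the walk average it over about $\log^2n$ conditionally independent nodes, which gives $\norm{P_i^2\xi}_\infty=O(1/\log n)$. Since $P_i$ is nonnegative, this bound passes to the later steps of the power method. The total movement in $O(\log n/\log\log n)$ such steps tends to zero.

This replaces the leave-one-out eigenvectors, the generalized Davis--Kahan theorem, the row concentration inequality, and the bootstrap for the supremum norm used in~\cite{FN}. The proof has four lemmas in place of sixteen. Beyond textbook facts it quotes only the standard bound on $\norm{A-\mathbb EA}_2$, which~\cite{FN} also uses. It applies for all $a+b>2$, and so gives exact recovery everywhere above the threshold.

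In Section~\ref{sec:main} we define the estimators and deduce the error bound from the entrywise approximation. In Section~\ref{sec:proofs} we prove the approximation. Section~\ref{sec:discussion} comments on the hypotheses.

\section{Main Results}\label{sec:main}

\subsection{Setup and Notation}

Fix $a,b>0$ and $\delta\in(0,1)$, and write $L=\log n$. The model and the estimators are those of~\cite{FN}.

\begin{definition}[Partially labeled SBM]
A map $\sigma:\V=[n]\to\{-1,1\}$ defines communities $\Cm_+,\Cm_-$ of size $n/2$. Each $\Cm_i$ contains a revealed set $\Rv_i$ of size $\delta n/2$. Put $\Un_i=\Cm_i\setminus\Rv_i$ and $\Un=\Un_+\cup\Un_-$. The partial labeling $\ell$ equals $0$ on $\Un$ and $\sigma$ elsewhere. The adjacency matrix $A$ is symmetric, with independent Bernoulli entries on and above the diagonal. Its mean $\bar A(u,v)$ is $p=aL/n$ if $\sigma(u)=\sigma(v)$ and $q=bL/n$ otherwise.
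\end{definition}

The degrees $d(u)=\sum_vA(u,v)$ have mean $\bar d=(a+b)L/2$ and form the diagonal matrix $D$. The transition matrix is $P=D^{-1}A$, with zero rows at isolated nodes.

\begin{definition}[Quasi-stationary distributions]
For $i\in\{+,-\}$ let $A_i,\bar A_i,D_i,P_i$ be the principal submatrices indexed by $\V_i=\V\setminus\Rv_i$. The QSD $\mu_i$ is the left eigenvector of $P_i$ for its largest eigenvalue, scaled to be a probability vector. If this vector is not unique, any choice may be made.
\end{definition}

\begin{definition}[Mean-field eigenvector]
Let $\rho$ be the positive root of
\begin{equation}\label{eq:rho}
b\rho^2-a\delta\rho-(1-\delta)b=0.
\end{equation}
Let $h_i$ equal $0$ on $\Rv_i$, $1$ on $\Un_i$, and $\rho$ on $\Cm_{-i}$. We use the same symbol for its restriction to $\V_i$. Set
\[
\lambda=\frac{(1-\delta)a+\rho b}{a+b},
\qquad
\kappa=\frac{\big((1-\delta)a+\rho b\big)(1-\delta+\rho)}{4}.
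\]
\end{definition}

Multiplying out the blocks and using~\eqref{eq:rho} gives
\begin{equation}\label{eq:mf}
\bar A_ih_i=\lambda\bar d\,h_i,
\qquad
\one^{T}\bar A_ih_i=\kappa nL.
\end{equation}

\begin{definition}[Scores and error rate]
For $s\in\mathbb R$ and $u\in\Un$ let
\[
M_s(u)=\kappa nL\,\big(\mu_-(u)-\mu_+(u)\big)+s\,(A\ell)(u),
\qquad
\hat\sigma_s(u)=\sgn(M_s(u)).
\]
The \emph{QSD estimator} is $\hat\sigma_Q=\hat\sigma_0$ and the \emph{mixed estimator} is $\hat\sigma_M=\hat\sigma_{-1}$. The error rate $r(\hat\sigma)$ is the fraction of nodes $u\in\Un$ with $\hat\sigma(u)\ne\sigma(u)$.
\end{definition}

\begin{remark}
In~\cite[Definition 9]{FN} the weight is written $\gamma\bar c$, where $\bar\pi_i=h_i/(\gamma\sqrt n)$ is a unit vector and $\bar c=\norm{\bar A_i\bar\pi_i}_1/(\sqrt nL)$. By~\eqref{eq:mf}, $\gamma\bar c=\kappa$. The closed form printed there for $\bar c$ omits a factor $1/\gamma$. We follow the defining formula, as do the proofs in~\cite{FN}.
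\end{remark}

\subsection{Performance of the QSD and mixed methods}

Define the rate $I(\alpha,\beta)=\sup_{\theta>0}J_{\alpha,\beta}(\theta)$, where
\[
J_{\alpha,\beta}(\theta)=\frac12\Big(a+b-(1-\delta)\big(ae^{-\theta\alpha}+be^{\theta\alpha}\big)-\delta\big(ae^{-\theta\beta}+be^{\theta\beta}\big)\Big).
\]
It arises from the following consequence of independence and $1+y\le e^y$: for every $x\in\mathbb R^{\V}$ and $u\in\V$,
\begin{equation}\label{eq:mgf}
\Ex{e^{(Ax)(u)}}\le\exp\Big(\sum_{v}\bar A(u,v)\big(e^{x(v)}-1\big)\Big).
\end{equation}

\begin{theorem}\label{th:main}
Let $a+b>2$. For every fixed $s$,
\begin{equation}\label{eq:main}
\Ex{r(\hat\sigma_s)}\le n^{-I(\rho-1,\rho+s)+o(1)}+n^{1-(a+b)/2+o(1)}.
\end{equation}
In particular, if $a+b>4$, then
\begin{align*}
\Ex{r(\hat\sigma_M)}&\le n^{-(1+o(1))(\sqrt a-\sqrt b)^2/2}+o(n^{-1}),\\
\Ex{r(\hat\sigma_Q)}&\le n^{-(1+o(1))I(\rho-1,\rho)}+o(n^{-1}).
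\end{align*}
\end{theorem}

\begin{proof}
Put $\alpha=\rho-1$ and $\beta=\rho+s$. The vector $x=h_--h_++s\ell$ equals $\alpha\sigma$ on $\Un$ and $\beta\sigma$ on the revealed nodes. Fix $\eta>0$ small enough that $\tau=(a+b)/2-1-\eta$ is positive. Choose $\theta>0$ with $J_{\alpha,\beta}(\theta)\ge I(\alpha,\beta)-\eta$.

By Lemma~\ref{lem:entry} below, with probability $1-O(n^{-\tau})$ the vector $\kappa nL\mu_i$ is entrywise within $\eta L/(2\theta)$ of $A_ih_i$ for both $i$. Hence
\begin{equation}\label{eq:score}
\max_{u\in\Un}|M_s(u)-(Ax)(u)|\le\eta L/\theta.
\end{equation}
On this event $u$ can be misclassified only if $\theta\sigma(u)(Ax)(u)\le\eta L$. Markov's inequality and~\eqref{eq:mgf}, applied to the vector $-\theta\sigma(u)x$, give
\begin{equation}\label{eq:chernoff}
\Prob{\theta\sigma(u)(Ax)(u)\le\eta L}\le n^{\eta-J_{\alpha,\beta}(\theta)}\le n^{2\eta-I(\alpha,\beta)}.
\end{equation}
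Averaging over $u\in\Un$ shows that $\Ex{r(\hat\sigma_s)}\le n^{2\eta-I(\alpha,\beta)}+O(n^{-\tau})$. Since $\eta$ is arbitrary, \eqref{eq:main} follows. Its last term is $o(n^{-1})$ when $a+b>4$.

It remains to evaluate the rate for $s=-1$, where $\beta=\alpha$. If $a=b$ the claim for $\hat\sigma_M$ is trivial. Otherwise $\alpha$ has the sign of $a-b$, because the quadratic in~\eqref{eq:rho} takes the value $\delta(b-a)$ at $1$. So some $\theta>0$ satisfies $e^{\theta\alpha}=\sqrt{a/b}$. This $\theta$ maximizes $J_{\alpha,\alpha}$ and gives $I(\alpha,\alpha)=(\sqrt a-\sqrt b)^2/2$.
\end{proof}

\begin{remark}
For the mixed estimator, the last term of~\eqref{eq:main} is absorbed by the first whenever $ab\ge1$. Also, if $(\sqrt a-\sqrt b)^2>2$, then $a+b>2$ automatically. In that case~\eqref{eq:score} and a union bound over $u$ in~\eqref{eq:chernoff} show that $\hat\sigma_M$ recovers every label with probability $1-o(1)$.
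\end{remark}

\section{Proofs}\label{sec:proofs}

Fix $0<\tau<(a+b)/2-1$ and $i\in\{+,-\}$, and write $h=h_i$. Positive constants $c,C$ depend only on $a,b,\delta,\tau$ and may change from line to line. We take $n$ large in terms of all fixed parameters. For matrices, $\norm{\cdot}_2$ is the operator norm and $\norm{\cdot}_F$ is the Frobenius norm.

\subsection{Graph bounds}

We use the following standard estimate.

\begin{theorem}[{Lei and Rinaldo~\cite[Theorem 5.2]{LR}}]\label{th:LR}
For all $c_0,t>0$ there is $K>0$ with the following property. If $A$ is the adjacency matrix of a random graph on $n$ nodes with independent edges, each of probability at most $\Delta/n$, and $\Delta\ge c_0\log n$, then $\norm{A-\mathbb EA}_2\le K\sqrt\Delta$ with probability at least $1-n^{-t}$.
\end{theorem}

\begin{lemma}\label{lem:graph}
With probability $1-O(n^{-\tau})$ the following hold.
\begin{enumerate}
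\item[(a)] $cL\le d(u)\le CL$ for all $u\in\V$.
\item[(b)] $\norm{A-\bar A}_2\le C\sqrt L$.
\item[(c)] For all $u\in\V$ and $k\in\{1,2\}$, each node at distance $k$ from $u$ has at most $C$ neighbors within distance $k$ of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Markov's inequality and~\eqref{eq:mgf}, with $x=(\log c)\one$ and with $x=\one$, give
\begin{align*}
\Prob{d(u)\le cL}&\le n^{c\log(1/c)-(1-c)(a+b)/2},\\
\Prob{d(u)\ge CL}&\le n^{-C+(e-1)(a+b)/2}.
\end{align*}
Both bounds are at most $n^{-1-\tau}$ for small $c$ and large $C$, so a union bound gives (a). Part (b) is Theorem~\ref{th:LR}, since the diagonal changes the norm by at most $1$.

For (c), run a breadth-first search from $u$ to depth two, testing only pairs that join the current node to an undiscovered one. This produces a spanning tree of the ball of radius two. Every other pair in the ball is either known to be absent or untested. Suppose the ball has at most $L^3$ nodes, as it does under (a), and fix an integer $m>1+\tau$. Given the search, the probability that the ball contains $m$ or more further edges is at most $(L^6\max(p,q))^m\le n^{-1-\tau}$. If it contains fewer, a node at distance $k$ has at most $m$ neighbors within distance $k$, counting its parent. A union bound over $u$ finishes the proof.
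\end{proof}

\subsection{Eigenvalue bounds}

We need only the locations of the eigenvalues of $P_i$. They follow from a routine comparison, versions of which appear in~\cite{DLS,FN}.

\begin{lemma}\label{lem:eig}
On the event of Lemma~\ref{lem:graph}, the eigenvalues of $P_i$ are real and can be listed so that
\[
\lambda_1=\lambda+o(1),\qquad \lambda_2\le\lambda_1-c,\qquad |\lambda_j|\le C/\sqrt L\quad(j\ge3).
\]
In particular, $\lambda_1$ is the largest eigenvalue and is simple.
\end{lemma}

\begin{proof}
The symmetric matrix $\bar A_i/\bar d$ has rank at most two and trace $(2-\delta)a/(a+b)$. By~\eqref{eq:mf} its eigenvalues are $\lambda,\lambda',0,\dots,0$, where $\lambda-\lambda'=(2b\rho-a\delta)/(a+b)$. This is positive by~\eqref{eq:rho}.

Let $G=(\bar dD^{-1})^{1/2}$. Then $P_i$ is similar to $D_i^{-1/2}A_iD_i^{-1/2}$, the principal submatrix of $GAG/\bar d$ on $\V_i$. By Weyl's inequality it suffices to show that $\norm{GAG-\bar A}_2\le C\sqrt L$. By (a), $\norm G_2\le C$ and $|G(v,v)-1|\le C|d(v)-\bar d|/L$. The rows of $\bar A$ have Euclidean norm at most $CL/\sqrt n$, so (b) gives
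\[
\norm{(G-\Id)\bar A}_F\le\frac{C}{\sqrt n}\norm{(A-\bar A)\one}_2\le C\sqrt L.
\]
Hence each term on the right of
\[
GAG-\bar A=G(A-\bar A)G+(G-\Id)\bar AG+\bar A(G-\Id)
\]
has operator norm at most $C\sqrt L$.
\end{proof}

\subsection{Residual bounds}

Let $\xi=P_ih-\lambda h$. Since $P_i$ is substochastic, we always have $\norm\xi_\infty\le C$. The next lemma shows how averaging improves this bound.

\begin{lemma}\label{lem:res}
For each fixed $\eps>0$, with probability $1-O(n^{-\tau})$,
\[
\norm{P_i\xi}_\infty\le\eps
\qquad\text{and}\qquad
\norm{P_i^2\xi}_\infty\le C/L.
\]
\end{lemma}

\begin{proof}
Fix $u\in\V_i$ and $k\in\{1,2\}$. Let $\Ball$ be the subgraph of the whole graph induced by the nodes within distance $k$ of $u$. Let $\Sph$ be the set of nodes of $\V_i$ at distance exactly $k$. The weights $\nu=P_i^k(u,\cdot)$ are determined by $\Ball$. On the event of Lemma~\ref{lem:graph},
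\begin{equation}\label{eq:ball}
\begin{gathered}
\Ball\text{ has at most }CL^k\text{ nodes},\qquad \textstyle\sum_{w\notin\Sph}\nu(w)\le C/L,\\
\text{each }w\in\Sph\text{ has }\nu(w)\le CL^{-k}\text{ and at most }C\text{ neighbors in }\Ball.
\end{gathered}
\end{equation}
Indeed, the entries of $P_i$ are at most $C/L$ by (a), so $\nu\le C/L$. If $k=2$ and $w\ne u$, then by (c) at most $C$ walks of length two lead from $u$ to $w$, so $\nu(w)\le C/L^2$. The remaining claims follow from (c) and the upper bound in (a).

Now condition only on $\Ball$, taking any value that satisfies~\eqref{eq:ball}. This reveals nothing about the pairs joining $\Sph$ to nodes outside $\Ball$, so they remain independent with their original laws. Since $\xi(w)$ depends only on row $w$ of $A$, the variables $\xi(w)$, $w\in\Sph$, are conditionally independent. Expectations and probabilities are conditional until the last sentence of the proof.

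For $w\in\Sph$ put
\[
Y=d(w)\xi(w)=\sum_{v\in\V}A(w,v)\big(h(v)-\lambda h(w)\big),
\qquad Z=d(w)-\bar d.
\]
Both were centered before conditioning, the first by~\eqref{eq:mf}. Conditioning fixes at most $CL^2$ entries of row $w$, of which at most $C$ are ones. So $Y$ and $Z$ have means $O(1)$ and variances $O(L)$. We use the identity $\bar d\,\xi(w)=Y-Z\xi(w)$ twice, first with $|\xi(w)|\le C$ and then with the Cauchy--Schwarz inequality:
\[
\Ex{\xi(w)^2}\le\frac CL,
\qquad
\big|\Ex{\xi(w)}\big|\le\frac{|\Ex Y|+\sqrt{\Ex{Z^2}\Ex{\xi(w)^2}}}{\bar d}\le\frac CL.
\]

Thus $X=L^k\sum_{w\in\Sph}\nu(w)\xi(w)$ is a sum of at most $CL^k$ independent terms, each bounded by $C$ and with mean and second moment $O(1/L)$. For fixed $\theta>0$, the inequality $e^y\le1+y+y^2e^{|y|}$ gives $\Ex{e^{\pm\theta X}}\le\exp(C_\theta L^{k-1})$, where $C_\theta$ does not depend on $n$. Therefore
\[
\Prob{|X|>zL}\le2\exp\big(C_\theta L^{k-1}-\theta zL\big).
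\]
For $k=1$ take $z=\eps/2$ and $\theta=(1+\tau)/z$. For $k=2$ take $\theta=1$ and $z=C_1+1+\tau$. In both cases the probability is $O(n^{-1-\tau})$. When $|X|\le zL$, \eqref{eq:ball} gives
\[
|(P_i^k\xi)(u)|\le zL^{1-k}+C/L,
\]
which is the required bound at $u$. We finish by averaging over the values of $\Ball$ that satisfy~\eqref{eq:ball}, summing over $u$ and $k$, and adding once the probability that the event of Lemma~\ref{lem:graph} fails.
\end{proof}

\subsection{Entrywise bounds}

The rest of the argument is deterministic.

\begin{lemma}\label{lem:entry}
For each sufficiently small fixed $\eps>0$, with probability $1-O(n^{-\tau})$,
\[
\norm{\kappa nL\,\mu_i-A_ih}_\infty\le C\eps L.
\]
\end{lemma}

\begin{proof}
Work on the events of Lemmas~\ref{lem:graph} and~\ref{lem:res}. The power iterates $g_t=\lambda^{-t}P_i^th$ satisfy $g_{t+1}-g_t=\lambda^{-t-1}P_i^t\xi$. In particular, $\norm{g_2-g_1}_\infty\le C\eps$. Since $h\ge\min(1,\rho)$ on $\V_i$, we also have $|P_i^2\xi|\le(C/L)h$ entrywise. Applying the nonnegative matrix $P_i^{t-2}$ gives the entrywise bound
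\begin{equation}\label{eq:step}
|g_{t+1}-g_t|\le\frac CL\,g_{t-2}\qquad(t\ge2).
\end{equation}
The vectors $g_0,g_1,g_2$ are bounded by $C$. By~\eqref{eq:step}, each further step multiplies $\max_{j\le t}\norm{g_j}_\infty$ by at most $1+C/L$, so $\norm{g_t}_\infty\le C$ for all $t\le L$. Take $N=\lceil4L/\log L\rceil=o(L)$. Then~\eqref{eq:step} yields
\begin{equation}\label{eq:drift}
\norm{g_{N+1}-g_N}_\infty=o(1),
\qquad
\norm{g_N-g_1}_\infty\le C\eps+CN/L=C\eps+o(1).
\end{equation}

Next we show that $g_N$ is close to a principal eigenvector. The matrix $P_i$ is self-adjoint for the inner product $x^TD_iy/\bar d$, whose norm is within constant factors of $\norm\cdot_2$ by (a). Expand $h$ in an orthogonal eigenbasis. By Lemma~\ref{lem:eig}, $g_N=f_1+f_2+e$, where $P_if_j=\lambda_jf_j$ and
\[
\norm e_\infty\le\norm e_2\le C\big(C/\sqrt L\big)^N\sqrt n\le CL^{-N/4}\sqrt n\le C/\sqrt n.
\]
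Applying $\lambda_1\Id-P_i$ to this decomposition gives
\[
(\lambda_1-\lambda_2)f_2=(\lambda_1-\lambda)g_N-\lambda(g_{N+1}-g_N)-(\lambda_1\Id-P_i)e.
\]
Each term on the right is $o(1)$ in the supremum norm, and $\lambda_1-\lambda_2\ge c$. So $\norm{f_2}_\infty=o(1)$, and~\eqref{eq:drift} gives $\norm{f_1-g_1}_\infty\le C\eps$.

Finally we normalize. The vector $y=\lambda D_if_1$ satisfies $P_i^Ty=\lambda A_if_1=\lambda_1y$. Since $\lambda D_ig_1=A_ih$, part (a) gives $\norm{y-A_ih}_\infty\le C\eps L$. By (b) and~\eqref{eq:mf}, $\one^TA_ih=\kappa nL+O(n\sqrt L)$, and hence
\[
|\one^Ty-\kappa nL|\le C\eps nL.
\]
For small $\eps$ the sum $\one^Ty$ is therefore positive, and $\mu_i=y/\one^Ty$ because $\lambda_1$ is simple. As $\norm y_\infty\le CL$, we get $\norm{\kappa nL\mu_i-y}_\infty\le C\eps L$, and the triangle inequality completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

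The restriction $\tau<(a+b)/2-1$ enters only through the lower bound on the degrees in Lemma~\ref{lem:graph}(a). The last term of~\eqref{eq:main}, and with it the condition $a+b>4$, therefore comes entirely from the possibility of a node of very small degree.

The spectral gap alone would call for order $\log n$ steps of the power method, and~\eqref{eq:step} would then allow a total movement of constant order. We can stop earlier because all but two eigenvalues are $O(1/\sqrt{\log n})$, and because an iterate that barely moves has almost no component along the second eigenvector. Both facts use growing degrees, so the argument does not address the bounded degree regime raised in~\cite{FN}. The minimax lower bound in~\cite{FN} is a separate statement, which we neither use nor reprove.

\begin{thebibliography}{99}

\bibitem{ABH} E.~Abb\'e, A.~S. Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory}, 62(1):471--487, 2016.

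\bibitem{AFWZ} E.~Abb\'e, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 48(3):1452--1474, 2020.

\bibitem{CF} C.~Cooper and A.~Frieze. Stationary distribution and cover time of random walks on random digraphs. \emph{J. Combin. Theory Ser. B}, 102(2):329--362, 2012.

\bibitem{DS} J.~N. Darroch and E.~Seneta. On quasi-stationary distributions in absorbing discrete-time finite Markov chains. \emph{J. Appl. Probab.}, 2(1):88--100, 1965.

\bibitem{DLS} S.~Deng, S.~Ling, and T.~Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:2004.09780.

\bibitem{FN} N.~Fraiman and M.~Nisenzon. Semi-supervised community detection via quasi-stationary distributions. arXiv:2412.09793, 2024.

\bibitem{HLL} P.~W. Holland, K.~B. Laskey, and S.~Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 5(2):109--137, 1983.

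\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 43(1):215--237, 2015.

\bibitem{LMZ} G.~Lugosi, S.~Mendelson, and N.~Zhivotovskiy. Concentration of the spectral norm of Erd\H{o}s--R\'enyi random graphs. \emph{Bernoulli}, 26(3), 2020. arXiv:1801.02157.

\bibitem{Mitra} P.~Mitra. Entrywise bounds for eigenvectors of random graphs. \emph{Electron. J. Combin.}, 16(1):R131, 2009.

\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly. Consistency thresholds for the planted bisection model. \emph{Electron. J. Probab.}, 21, 2016.

\bibitem{ZZ} A.~Y. Zhang and H.~H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 44(5):2252--2280, 2016.

\bibitem{Zhou} Z.~Zhou. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531, 2026.

\end{thebibliography}

\end{document}
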